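\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf A Direct Solution of Uniformly Convex Indefinite Backward Stochastic Linear-Quadratic Problems with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

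\maketitle

\noindent{\bf Abstract:}\quad
We consider linear-quadratic (LQ) control of a backward stochastic differential equation (BSDE) driven by two Brownian motions, only one of which is observed. The coefficients are bounded and deterministic, and the weights may be indefinite. For a uniformly convex cost, Li, Yu and Yue proved that the associated matrix-valued differential equation is uniquely solvable, and expressed the optimal control and the value function through its solution. We give a short proof of these results under the same hypotheses. Applying uniform convexity to two kinds of test trajectories bounds both the solution and the inverse matrix that occurs in the equation. Picard's method then covers the whole horizon in steps of fixed length. The proof uses no penalized forward problems and no solvability theorem for Riccati equations.

\vspace{2mm}

\noindent{\bf Keywords:}\quad backward stochastic LQ problem; indefinite weights; partial information; Riccati equation; uniform convexity

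\section{Introduction}

Since the work of Kalman~\cite{K60}, LQ control problems have been solved by way of Riccati equations; Yong and Zhou~\cite{YZ99} give an account of the forward stochastic theory. In a backward stochastic LQ (BSLQ) problem the state obeys a BSDE, so its terminal value is prescribed. Lim and Zhou~\cite{LZ01} treated this problem for positive semi-definite weights. They regarded the martingale integrand as a second control of a forward system, replaced the terminal constraint by a penalty, and sent the penalty to infinity.

One speaks of partial information when the control must be adapted to a given subfiltration. For backward systems of this type, Huang et al.~\cite{HWX09} obtained a maximum principle. Wang et al.~\cite{WWY21} solved the LQ case with semi-definite weights by decoupling a Hamiltonian system that contains conditional expectations.

Stochastic LQ problems can also be well posed when the weights are indefinite (Chen et al.~\cite{CLZ98}). For forward systems, Sun et al.~\cite{SLY16} showed that uniform convexity of the cost is equivalent to the existence of a strongly regular solution of the Riccati equation. Sun, Wu and Xiong~\cite{SWX23} combined this theorem with penalization to solve the uniformly convex BSLQ problem with complete information. Their result underlies the nonhomogeneous theory in~\cite{SWeX22}, and their method was adapted to mean-field systems in~\cite{WZ24}. Li, Yu and Yue~\cite{LYY25} carried it over to partial information, using the forward theory of~\cite{LWXZ24}.

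The papers~\cite{SWX23} and~\cite{LYY25} are the closest to ours. In both, the main difficulty is the global solvability of a matrix-valued differential equation for a function $\Gamma$, which contains the inverse of $I+\Gamma N_2$ for an indefinite weight $N_2$. Both first prove that the penalized forward problems are uniformly convex and invoke the indefinite forward Riccati theorem. They then show that the forward solutions are positive and monotone in the penalty, invert them, and pass to the limit while preserving the invertibility of $I+\Gamma N_2$.

The purpose of this paper is to prove the main results of~\cite{LYY25}, namely its Theorems~3.3--3.5, without any of these steps. We keep the hypotheses of that paper: bounded measurable deterministic coefficients and a uniformly convex cost. After the usual reduction to zero state weights, the argument has three parts.

(1) A solution on $[s,T]$ produces a trajectory that starts from $-\zeta\Gamma(s)x$, ends at zero, and costs $\ip{\Gamma(s)x}{x}$. Here $\zeta$ is any random scalar observable at time $s$ with $\E\zeta^2=1$. We extend the control by zero and apply uniform convexity. The choice $\zeta=1$ gives $0\leqslant\Gamma(s)\leqslant\kappa I$ for a constant $\kappa$. Taking for $\zeta$ a normalized short Brownian increment gives $|(I+\Gamma N_2)^{-1}|\leqslant1+\kappa|N_2|$ almost everywhere.

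(2) The increment can be placed at any time before $s$. We therefore also control the inverse at times that the solution has not yet reached, although $N_2$ is only measurable. This allows us to extend the solution by a step whose length does not depend on $s$.

(3) The duality identity that gives the cost in (1) also gives the optimality of the control and the value function.

Several ingredients are borrowed. The reduction to zero state weights is from~\cite{SWX23}. The Hamiltonian system, its decoupling and the verification by duality follow~\cite{WWY21,SWX23,LYY25}. Continuing a local Riccati solution by interpreting it as a cost is classical in LQ theory. Testing with controls supported on a short interval is the usual proof of the Legendre condition; it is used for forward stochastic problems, as is extension by zero, in~\cite{SLY16}. What is new, as far as we know, is the direct estimate in Proposition~\ref{prop:key} and the resulting proof of Theorem~\ref{thm:ric}. Apart from It\^o calculus, we quote only two textbook facts, stated in Section~\ref{sec2}.

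Section~\ref{sec2} sets up the problem. Section~\ref{sec3} contains the estimates, the solvability theorem, and the formulas for the optimal control and the value function. Section~\ref{sec4} gives some closing comments.

\section{Problem Formulation}\label{sec2}

We write $\mathbb{S}^n$ for the symmetric $n\times n$ matrices and $\mathbb{S}^n_+$ for the positive semi-definite ones. The symbol $|\cdot|$ stands for the Euclidean norm of a vector and the \emph{operator} norm of a matrix. Pointwise relations involving $L^\infty$ coefficients are understood for almost every time, and the time variable is often omitted.

Fix $T>0$ and independent standard one-dimensional Brownian motions $W_1,W_2$ on a complete probability space. Let $\mathbb{F}=\{\mathcal{F}_t\}$ be the augmented filtration of $(W_1,W_2)$, and $\mathbb{G}=\{\mathcal{G}_t\}$ that of $W_2$. On a given time interval, $L^2_{\mathbb{F}}$ and $L^2_{\mathbb{G}}$ are the spaces of square-integrable progressively measurable processes for these filtrations. The space $S^2_{\mathbb{F}}$ consists of the continuous $f\in L^2_{\mathbb{F}}$ with $\E\sup_t|f(t)|^2<\infty$. For $f\in L^2_{\mathbb{F}}$, we let $\wh f\in L^2_{\mathbb{G}}$ be given by $\wh f(t)=\E[f(t)\mid\mathcal{G}_t]$.

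For $\xi\in L^2_{\mathcal{F}_T}(\Omega;\R^n)$ and $u\in\Uad:=L^2_{\mathbb{G}}(0,T;\R^m)$, the state equation is
\begin{equation}\label{state}
\mathrm{d}Y=(AY+Bu+C_1Z_1+C_2Z_2)\dd t+Z_1\dd W_1+Z_2\dd W_2,\qquad Y(T)=\xi.
\end{equation}
A \emph{trajectory} on a subinterval of $[0,T]$ is a quadruple $\Theta=(Y,Z_1,Z_2,u)\in S^2_{\mathbb{F}}\times L^2_{\mathbb{F}}\times L^2_{\mathbb{F}}\times L^2_{\mathbb{G}}$ that satisfies the differential equation in \eqref{state} there. The cost functional is
\[
J(\xi;u)=\E\Big\{\ip{GY(0)}{Y(0)}+\int_0^T\big[\ip{QY}{Y}+\ell(\Theta)\big]\dd t\Big\},
\]
where
\[
\ell(\Theta)=\sum_{i=1}^2\big[2\ip{S_iY}{Z_i}+\ip{N_iZ_i}{Z_i}\big]+2\ip{S_3Y}{u}+\ip{Ru}{u}.
\]
The symmetric bilinear form belonging to $\ell$ is
\[
\ell(\Theta,\Theta')=\ip{S_1^\top Z_1+S_2^\top Z_2+S_3^\top u}{Y'}+\sum_{i=1}^2\ip{S_iY+N_iZ_i}{Z_i'}+\ip{S_3Y+Ru}{u'}.
\]

\noindent{\bf Hypothesis (H1)} \ $A,C_1,C_2\in L^\infty(0,T;\R^{n\times n})$ and $B\in L^\infty(0,T;\R^{n\times m})$.

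\medskip

\noindent{\bf Hypothesis (H2)} \ $G\in\mathbb{S}^n$; $Q,N_1,N_2\in L^\infty(0,T;\mathbb{S}^n)$; $R\in L^\infty(0,T;\mathbb{S}^m)$; $S_1,S_2\in L^\infty(0,T;\R^{n\times n})$; and $S_3\in L^\infty(0,T;\R^{m\times n})$.

\medskip

\noindent{\bf Problem (BSLQ-P)} \ Given $\xi$, find a control in $\Uad$ that attains $V(\xi):=\inf_{u\in\Uad}J(\xi;u)$.

\medskip

No sign is imposed on any weight. Instead we assume uniform convexity.

\medskip

\noindent{\bf Hypothesis (H3)} \ For some $\delta>0$, every $u\in\Uad$ satisfies $J(0;u)\geqslant\delta\,\E\int_0^T|u|^2\dd t$.

\medskip

The two facts that we quote are the following.

\begin{itemize}
\item[(F1)] (Linear BSDEs; \cite{PP90}, \cite[Chapter~7]{YZ99}.) A linear BSDE with bounded coefficients, a square-integrable terminal value and an inhomogeneous term in $L^2_{\mathbb{F}}$ has a unique solution in $S^2_{\mathbb{F}}\times L^2_{\mathbb{F}}\times L^2_{\mathbb{F}}$. Under (H1) there is $K_0>0$ such that the solution of \eqref{state} with $\xi=0$ satisfies $\sup_s\E|Y(s)|^2\leqslant K_0\,\E\int_0^T|u|^2\dd t$ for all $u\in\Uad$.
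\item[(F2)] (Filtering; \cite[Theorem~8.1]{LS77}.) If $x\in S^2_{\mathbb{F}}$ and $\mathrm{d}x=a\dd t+b_1\dd W_1+b_2\dd W_2$ with $a,b_1,b_2\in L^2_{\mathbb{F}}$, then $\wh x$ has a continuous version, and $\mathrm{d}\wh x=\wh a\dd t+\wh b_2\dd W_2$.
\end{itemize}

Put $\kappa=K_0/\delta$. By (F1) and (H3), every trajectory on $[0,T]$ with $Y(T)=0$ satisfies
\begin{equation}\label{coercive}
\E|Y(s)|^2\leqslant\kappa\,J(0;u),\qquad 0\leqslant s\leqslant T.
\end{equation}

The hypotheses allow $N_2$ to be negative and discontinuous, as the next example shows.

\begin{Example}\label{ex}
Let $n=m=1$, $T=2$, $B=R=1$ and $N_2(t)=-a(2-t)^{-1}\mathbf{1}_{[0,1]}(t)$ with $0<a<1$. Let all other coefficients vanish. For $\xi=0$, It\^o's formula for $Y(t)^2/(2-t)$ on $[0,1]$ and the identity $Y(1)=-\E[\int_1^2u\dd t\mid\mathcal{F}_1]$ give
\[
\E\int_0^1\Big[\frac{Z_2^2}{2-t}-u^2\Big]\dd t\leqslant\E Y(1)^2\leqslant\E\int_1^2u^2\dd t.
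\]
Hence (H3) holds with $\delta=1-a$.
\end{Example}

\section{Main Results}\label{sec3}

\subsection{Reduction of the cost functional}\label{sec:red}

Following~\cite{SWX23}, let $\Phi$ be the symmetric solution of the linear equation $\dot\Phi+\Phi A+A^\top\Phi+Q=0$, $\Phi(0)=-G$. It\^o's formula for $\ip{\Phi Y}{Y}$ gives
\begin{equation}\label{reduction}
J(\xi;u)=\E\int_0^T\ell^\Phi(\Theta)\dd t-\E\ip{\Phi(T)\xi}{\xi},
\end{equation}
where $\ell^\Phi$ is obtained from $\ell$ by the substitutions
\begin{equation}\label{subst}
N_i\to N_i+\Phi,\qquad S_i\to S_i+C_i^\top\Phi\quad(i=1,2),\qquad S_3\to S_3+B^\top\Phi.
\end{equation}
The last term in \eqref{reduction} does not involve $u$ and vanishes for $\xi=0$. Dropping it changes neither the optimal controls nor (H3). From now on we therefore take
\begin{equation}\label{simp}
G=0,\qquad Q=0.
\end{equation}

\subsection{The cost of a short pulse}

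Let $\Pi(t,s)$ be the transition matrix of $A$, so that $\partial_t\Pi(t,s)=A(t)\Pi(t,s)$ and $\Pi(s,s)=I$. Set
\[
\widetilde N(r,s)=\Pi(r,s)^\top N_2(r)\Pi(r,s).
\]
Let $\Lambda\subset(0,T)$ be the set of common Lebesgue points of $N_2$ and $R$; it has full measure. For $r\in\Lambda$ and $0<\varepsilon<r$, define
\[
e_\varepsilon=\varepsilon^{-1/2}\mathbf{1}_{(r-\varepsilon,r]},\qquad
\zeta_\varepsilon=\varepsilon^{-1/2}\big[W_2(r)-W_2(r-\varepsilon)\big].
\]

\begin{Lemma}\label{lem:pulse}
Assume (H1)--(H3) and \eqref{simp}. Let $r\in\Lambda$, $s\in[r,T]$, $y\in\R^n$ and $v\in\R^m$. The trajectory $\Theta_\varepsilon$ on $[0,s]$ with $u=e_\varepsilon v$ and $Y(s)=\zeta_\varepsilon y$ satisfies
\[
\lim_{\varepsilon\downarrow0}\E\int_0^s\ell(\Theta_\varepsilon)\dd t=\ip{\widetilde N(r,s)y}{y}+\ip{R(r)v}{v}.
\]
In particular, $R\geqslant\delta I$ almost everywhere.
\end{Lemma}

\begin{proof}
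Let $p(t)=\Pi(t,s)y$, and let $q$ solve $\dot q=Aq+e_\varepsilon(Bv+C_2p)$, $q(s)=0$. By the product rule, the trajectory is
\[
Y(t)=q(t)+p(t)\int_0^te_\varepsilon\dd W_2,\qquad Z_1=0,\qquad Z_2=e_\varepsilon p.
\]
Since $Z_2$ and $u$ are deterministic and $\E Y=q$, its cost equals
\[
\frac1\varepsilon\int_{r-\varepsilon}^r\big[\ip{N_2p}{p}+\ip{Rv}{v}\big]\dd t+2\int_0^se_\varepsilon\ip{q}{S_2^\top p+S_3^\top v}\dd t.
\]
The first term has the stated limit, because $r\in\Lambda$ and $p$ is continuous. As $\int e_\varepsilon\dd t=\sqrt\varepsilon$, we have $\sup|q|=O(\sqrt\varepsilon)$, so the second term is $O(\varepsilon)$. Finally, for $y=0$ and $s=T$ the cost is $J(0;e_\varepsilon v)\geqslant\delta|v|^2$, whence $R(r)\geqslant\delta I$.
\end{proof}

\subsection{Construction of the optimal control}

\subsubsection{The Hamiltonian system on a subinterval}

For $P\in\R^{n\times n}$, define the time-dependent matrices
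\[
\cN_P=I+PN_2,\qquad \cB_P=B+PS_3^\top,\qquad \cC_P=C_2+PS_2^\top,\qquad \cM_P=\cN_P^{-1}P,
\]
the last one wherever $\cN_P$ is invertible. The equation to be solved is
\begin{equation}\label{ric}
\dot\Gamma=F(t,\Gamma):=A\Gamma+\Gamma A^\top-\cB_\Gamma R^{-1}\cB_\Gamma^\top-\cC_\Gamma\cM_\Gamma\cC_\Gamma^\top,\qquad\Gamma(T)=0.
\end{equation}
If $P$ is symmetric, then $\cN_PP=P\cN_P^\top$, so $\cM_P$ and $F(t,P)$ are symmetric. A \emph{solution} on $[s,T]$ is an absolutely continuous function $\Gamma$ with $\Gamma(T)=0$ such that, almost everywhere, $\cN_\Gamma$ is invertible and $\dot\Gamma=F(t,\Gamma)$. We call it \emph{regular} if it is symmetric and $\cN_\Gamma^{-1}$ is essentially bounded.

Given a regular solution on $[s,T]$, consider on that interval the BSDE with filtering
\begin{equation}\label{bsde}
\mathrm{d}\varphi=(A\varphi+C_1\beta_1+C_2\beta_2+g)\dd t+\beta_1\dd W_1+\beta_2\dd W_2,\qquad\varphi(T)=\xi,
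\end{equation}
where
\[
h=S_2\wh\varphi+N_2\wh\beta_2,\qquad
g=\Gamma(S_1^\top\wh\beta_1+S_2^\top\wh\beta_2)-\cC_\Gamma\cM_\Gamma h-\cB_\Gamma R^{-1}S_3\wh\varphi.
\]
Consider also the forward equation with filtering
\begin{equation}\label{sde}
\begin{cases}
\displaystyle\mathrm{d}X=(-A^\top X+S_1^\top Z_1+S_2^\top Z_2+S_3^\top u)\dd t+\sum_{i=1}^2(-C_i^\top X+S_iY+N_iZ_i)\dd W_i,\\
X(s)=\eta,
\end{cases}
\end{equation}
in which $\Theta=(Y,Z_1,Z_2,u)$ stands for
\begin{equation}\label{feedback}
\begin{gathered}
Y=\varphi-\Gamma\wh X,\qquad Z_1=\beta_1,\qquad Z_2=\beta_2+z,\\
z=\cM_\Gamma(\cC_\Gamma^\top\wh X-h),\qquad u=R^{-1}(\cB_\Gamma^\top\wh X-S_3\wh\varphi).
\end{gathered}
\end{equation}
The next lemma is the usual decoupling computation. We do it once, for an arbitrary initial time and value, so that it serves both for the a priori estimate and for the final verification.

\begin{Lemma}\label{lem:ham}
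Assume (H1)--(H3) and \eqref{simp}. Let $\Gamma$ be a regular solution on $[s,T]$, and let $\xi\in L^2_{\mathcal{F}_T}(\Omega;\R^n)$ and $\eta\in L^2_{\mathcal{G}_s}(\Omega;\R^n)$.

(i) Equations \eqref{bsde} and \eqref{sde} have unique solutions $(\varphi,\beta_1,\beta_2)\in S^2_{\mathbb{F}}\times L^2_{\mathbb{F}}\times L^2_{\mathbb{F}}$ and $X\in S^2_{\mathbb{F}}$.

(ii) The quadruple $\Theta$ in \eqref{feedback} is a trajectory on $[s,T]$ with $Y(T)=\xi$.

(iii) Let $\Theta'=(Y',Z_1',Z_2',u')\in S^2_{\mathbb{F}}\times L^2_{\mathbb{F}}\times L^2_{\mathbb{F}}\times L^2_{\mathbb{G}}$ satisfy on $[s,T]$ the differential equation in \eqref{state} with an additional drift $f\in L^2_{\mathbb{F}}$. Then
\begin{equation}\label{duality}
\E\ip{X(T)}{Y'(T)}-\E\ip{\eta}{Y'(s)}=\E\int_s^T\big[\ell(\Theta,\Theta')+\ip{X}{f}\big]\dd t.
\end{equation}
\end{Lemma}

\begin{proof}
(i) All coefficients are bounded, and conditional expectation contracts $L^2$, so the standard fixed-point arguments apply. In detail, insert $U\in(L^2_{\mathbb{F}})^3$ for $(\varphi,\beta_1,\beta_2)$ in the drift of \eqref{bsde}, and let $U^+$ be the solution given by (F1). For two inputs, the difference $\Delta\alpha$ of the drifts satisfies $\E|\Delta\alpha(t)|^2\leqslant K\E|\Delta U(t)|^2$ with a constant $K$. For $\mu>1$, It\^o's formula for $e^{\mu t}|\Delta\varphi^+|^2$ and Young's inequality give
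\[
\E\int_s^Te^{\mu t}|\Delta U^+|^2\dd t\leqslant\frac1{\mu-1}\,\E\int_s^Te^{\mu t}|\Delta\alpha|^2\dd t.
\]
Thus $U\mapsto U^+$ is a contraction when $\mu>K+1$. Likewise, the Picard map $X\mapsto X^+$ of \eqref{sde} satisfies $\E|\Delta X^+(t)|^2\leqslant K'\int_s^t\E|\Delta X(r)|^2\dd r$, so it is a contraction of $L^2_{\mathbb{F}}$ for the weight $e^{-\mu t}$ with $\mu>K'$. By Doob's inequality, $\varphi$ and $X$ belong to $S^2_{\mathbb{F}}$.

(ii) The processes $z$ and $u$ are in $L^2_{\mathbb{G}}$. By (F2),
\[
\mathrm{d}\wh X=(-A^\top\wh X+S_1^\top\wh\beta_1+S_2^\top\wh\beta_2+S_2^\top z+S_3^\top u)\dd t+(h-\cC_\Gamma^\top\wh X+N_2z)\dd W_2.
\]
The definition of $z$ says that $\Gamma(h-\cC_\Gamma^\top\wh X+N_2z)=-z$. Hence $Y=\varphi-\Gamma\wh X$ has diffusion coefficients $Z_1$ and $Z_2$. From \eqref{ric} and \eqref{feedback},
\[
g-\dot\Gamma\wh X=-(A\Gamma+\Gamma A^\top)\wh X+\Gamma(S_1^\top\wh\beta_1+S_2^\top\wh\beta_2)+\cC_\Gamma z+\cB_\Gamma u.
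\]
The drift of $Y$ is therefore
\[
AY+C_1\beta_1+C_2\beta_2+(\cC_\Gamma-\Gamma S_2^\top)z+(\cB_\Gamma-\Gamma S_3^\top)u=AY+C_1Z_1+C_2Z_2+Bu.
\]
Also $Y(T)=\xi$, since $\Gamma(T)=0$.

(iii) By It\^o's formula, $\ip{X}{Y'}$ has drift
\[
\ell(\Theta,\Theta')+\ip{X}{f}+\ip{B^\top X-S_3Y-Ru}{u'},
\]
and its local martingale part is a martingale because $X,Y'\in S^2_{\mathbb{F}}$. The last term has mean zero, since $u'$ is $\mathbb{G}$-adapted and \eqref{feedback} gives $B^\top\wh X-S_3\wh Y-Ru=0$.
\end{proof}

\subsubsection{Solvability of the matrix-valued differential equation}

The following estimate is the heart of the proof.

\begin{Proposition}\label{prop:key}
Assume (H1)--(H3) and \eqref{simp}, and let $\Gamma$ be a regular solution on $[s,T]$. Then $0\leqslant\Gamma(s)\leqslant\kappa I$. Moreover, for every $r\in\Lambda$ with $r\leqslant s$, the matrix $I+\Gamma(s)\widetilde N(r,s)$ is invertible and
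\begin{equation}\label{inverse}
\big|[I+\Gamma(s)\widetilde N(r,s)]^{-1}\big|\leqslant1+\kappa|\widetilde N(r,s)|.
\end{equation}
\end{Proposition}

\begin{proof}
Write $P=\Gamma(s)$. If $s=T$, then $P=0$ and there is nothing to prove. Otherwise fix $x\in\R^n$ and a $\mathcal{G}_s$-measurable scalar $\zeta$ with $\E\zeta^2=1$, and apply Lemma~\ref{lem:ham} with $\xi=0$ and $\eta=\zeta x$. Then $(\varphi,\beta_1,\beta_2)=0$, so $Y(s)=-\zeta Px$. Identity \eqref{duality} with $\Theta'=\Theta$ and $f=0$ reads
\[
\E\int_s^T\ell(\Theta)\dd t=\ip{Px}{x}.
\]
Extend $\Theta$ to $[0,s]$ by solving the state equation there with $u=0$ and terminal value $-\zeta Px$. The result is a trajectory on $[0,T]$ with $Y(T)=0$, and \eqref{coercive} yields
\begin{equation}\label{test}
|Px|^2\leqslant\kappa\Big[\ip{Px}{x}+\E\int_0^s\ell(\Theta)\dd t\Big].
\end{equation}

First take $\zeta=1$. On $[0,s]$ the state is deterministic and $Z_1,Z_2,u$ vanish, so $\ell(\Theta)=0$ there. By \eqref{test}, each eigenvalue $\gamma$ of $P$ satisfies $\gamma^2\leqslant\kappa\gamma$. Thus $0\leqslant P\leqslant\kappa I$.

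Next take $\zeta=\zeta_\varepsilon$, the normalized increment ending at $r$, and write $\widetilde N=\widetilde N(r,s)$. Letting $\varepsilon\downarrow0$ in \eqref{test} and using Lemma~\ref{lem:pulse} with $y=-Px$ and $v=0$, we get
\[
|Px|^2\leqslant\kappa\ip{Px}{w},\qquad\text{where }w=(I+\widetilde NP)x.
\]
Hence $|Px|\leqslant\kappa|w|$, and
\[
|x|=|w-\widetilde NPx|\leqslant(1+\kappa|\widetilde N|)\,|w|.
\]
Since $x$ is arbitrary, $I+\widetilde NP$ has an inverse of norm at most $1+\kappa|\widetilde N|$. Transposing gives \eqref{inverse}.
\end{proof}

\begin{Theorem}\label{thm:ric}
Assume (H1)--(H3) and \eqref{simp}. Equation \eqref{ric} has exactly one solution $\Gamma$ on $[0,T]$. It belongs to $C([0,T];\mathbb{S}^n_+)$ and satisfies
\begin{equation}\label{bounds}
0\leqslant\Gamma(t)\leqslant\kappa I\quad\text{for all }t,\qquad|\cN_\Gamma(t)^{-1}|\leqslant1+\kappa|N_2(t)|\quad\text{for a.e. }t.
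\end{equation}
For each $\xi\in L^2_{\mathcal{F}_T}(\Omega;\R^n)$, equation \eqref{bsde} has a unique solution in $S^2_{\mathbb{F}}\times L^2_{\mathbb{F}}\times L^2_{\mathbb{F}}$ on $[0,T]$.
\end{Theorem}

\begin{proof}
{\bf Step 1: $F$ is bounded and Lipschitz on a neighborhood of fixed size.}

Since $A$ and $N_2$ are bounded, there is $c>0$ such that
\[
|N_2(t)|\leqslant c,\qquad|\widetilde N(t,s)|\leqslant c,\qquad|\widetilde N(t,s)-N_2(t)|\leqslant c(s-t)
\]
whenever $t\in\Lambda$ and $t\leqslant s\leqslant T$. Put $b=1+\kappa c$ and $\rho=[2bc(1+\kappa)]^{-1}$.

Suppose that $\Gamma$ is a regular solution on $[s,T]$ with $s>0$, and let $D=\{P\in\R^{n\times n}:|P-\Gamma(s)|\leqslant\rho\}$. By Proposition~\ref{prop:key}, $|\Gamma(s)|\leqslant\kappa$. Hence, for $t\in\Lambda\cap[s-\rho,s]$ and $P\in D$,
\[
\big|\cN_P(t)-[I+\Gamma(s)\widetilde N(t,s)]\big|\leqslant c\rho+\kappa c\rho=\frac1{2b}.
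\]
By \eqref{inverse} and the Neumann series, $\cN_P(t)$ is invertible with $|\cN_P(t)^{-1}|\leqslant2b$. We also have $|P|\leqslant\kappa+\rho$, $|R^{-1}|\leqslant1/\delta$, and $\cN_P^{-1}-\cN_{P'}^{-1}=\cN_P^{-1}(P'-P)N_2\cN_{P'}^{-1}$. Consequently there is $L\geqslant1$, \emph{independent of $s$}, such that $F(t,\cdot)$ is bounded by $L$ and $L$-Lipschitz on $D$ for almost every $t\in[s-\rho,s]\cap[0,T]$.

\medskip

{\bf Step 2: Existence.}

Let $\tau=\min\{\rho,1/2\}/L$ and $s'=\max\{s-\tau,0\}$. By Step~1, the map
\[
P(\cdot)\longmapsto\Gamma(s)-\int_\cdot^sF(t,P(t))\dd t
\]
is a contraction of $C([s',s];D\cap\mathbb{S}^n)$ into itself. Its fixed point extends $\Gamma$ to a regular solution on $[s',T]$. Starting from $s=T$ and $\Gamma(T)=0$, we reach time $0$ in $\lceil T/\tau\rceil$ steps. Proposition~\ref{prop:key} with $r=s$ now gives \eqref{bounds}, and Lemma~\ref{lem:ham}(i) gives the assertion about \eqref{bsde}.

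\medskip

{\bf Step 3: Uniqueness.}

Let $\Gamma_1$ be any solution on $[0,T]$, regular or not, and let $s$ be the least time such that $\Gamma_1=\Gamma$ on $[s,T]$. If $s>0$, then by continuity both functions take values in $D$ on a left neighborhood of $s$. By Step~1 and Gronwall's inequality they agree on such a neighborhood, contrary to the choice of $s$. Thus $s=0$.
\end{proof}

\begin{Remark}
The freedom to take $r<s$ in Proposition~\ref{prop:key} is what makes Step~1 work. In Example~\ref{ex} we have $\Gamma(t)=2-t$, so $\cN_\Gamma=1$ on $(1,2]$ and $\cN_\Gamma=1-a$ on $[0,1]$. A bound for $\cN_\Gamma^{-1}$ on the interval already covered thus gives no bound immediately to its left.
\end{Remark}

\subsubsection{Formulas for the optimal control and the value function}

\begin{Theorem}\label{thm:opt}
Assume (H1)--(H3) and \eqref{simp}, and let $\xi\in L^2_{\mathcal{F}_T}(\Omega;\R^n)$. Let $\Gamma$ and $(\varphi,\beta_1,\beta_2)$ be as in Theorem~\ref{thm:ric}. Equation \eqref{sde} with $s=0$ and $\eta=0$ has a unique solution $X\in S^2_{\mathbb{F}}$, and
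\[
u=R^{-1}(\cB_\Gamma^\top\wh X-S_3\wh\varphi)
\]
is the only optimal control of Problem (BSLQ-P). The optimal state is given by \eqref{feedback}.
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:ham} provides $X$ and shows that $\Theta$ is the trajectory with control $u$ and terminal value $\xi$. For $v\in\Uad$, let $\Theta'$ be the trajectory with control $v$ and terminal value $0$. By \eqref{duality}, $\E\int_0^T\ell(\Theta,\Theta')\dd t=0$. Therefore
\[
J(\xi;u+v)=J(\xi;u)+J(0;v)\geqslant J(\xi;u)+\delta\,\E\int_0^T|v|^2\dd t.\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:val}
Under the assumptions of Theorem~\ref{thm:opt}, and with $h=S_2\wh\varphi+N_2\wh\beta_2$,
\begin{equation}\label{value}
V(\xi)=\E\int_0^T\Big\{\sum_{i=1}^2\big[2\ip{S_i\varphi}{\beta_i}+\ip{N_i\beta_i}{\beta_i}\big]-\ip{\cM_\Gamma h}{h}-\ip{R^{-1}S_3\wh\varphi}{S_3\wh\varphi}\Big\}\dd t.
\end{equation}
\end{Theorem}

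\begin{proof}
Put $\Theta_0=(\varphi,\beta_1,\beta_2,0)$. Using \eqref{duality} first with $(\Theta',f)=(\Theta,0)$ and then with $(\Theta',f)=(\Theta_0,g)$, we find
\[
V(\xi)=\E\ip{X(T)}{\xi}=\E\int_0^T\big[\ell(\Theta_0)+\ell(\Theta_0,\Theta-\Theta_0)+\ip{X}{g}\big]\dd t.
\]
Here $\ell(\Theta_0)$ is the sum over $i$ in \eqref{value}. Both $g$ and $\Theta-\Theta_0=(-\Gamma\wh X,0,z,u)$ are $\mathbb{G}$-adapted. The conditional expectation of the other two terms given $\mathcal{G}_t$ is therefore
\[
\begin{aligned}
&-\ip{S_1^\top\wh\beta_1+S_2^\top\wh\beta_2}{\Gamma\wh X}+\ip{h}{z}+\ip{S_3\wh\varphi}{u}+\ip{\wh X}{g}\\
&\qquad=\ip{h}{z-\cM_\Gamma\cC_\Gamma^\top\wh X}+\ip{S_3\wh\varphi}{u-R^{-1}\cB_\Gamma^\top\wh X}.
\end{aligned}
\]
By \eqref{feedback}, this equals $-\ip{\cM_\Gamma h}{h}-\ip{R^{-1}S_3\wh\varphi}{S_3\wh\varphi}$.
\end{proof}

\begin{Remark}
Theorems~\ref{thm:ric}--\ref{thm:val} contain Theorems~3.3--3.5 of~\cite{LYY25}. To put \eqref{bsde}--\eqref{feedback} and \eqref{value} in the form printed there, expand $h$ and use $\cM_\Gamma N_2=I-\cN_\Gamma^{-1}$. For general $G$ and $Q$, make the substitutions \eqref{subst} throughout and subtract $\E\ip{\Phi(T)\xi}{\xi}$ from \eqref{value}.
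\end{Remark}

\section{Conclusions}\label{sec4}

For bounded deterministic coefficients and a uniformly convex cost, we have recovered the solution of Problem (BSLQ-P) given in~\cite{LYY25}, together with the explicit bounds \eqref{bounds}. Global solvability of the matrix-valued differential equation comes from the single inequality \eqref{test}. A constant multiplier bounds $\Gamma$, and a Brownian increment bounds $\cN_\Gamma^{-1}$.

The unobserved noise plays no part in this estimate. When $\xi=0$, the state is $\mathbb{G}$-adapted and $Z_1=0$, so (H3) is exactly the uniform convexity of the complete-information problem driven by $W_2$. Equation \eqref{ric} is the Riccati equation of that problem. Our argument therefore also gives a direct proof of the solvability theorem of Sun, Wu and Xiong for their reduced problem, in which $G$, $Q$ and the cross weight between $Z$ and $u$ vanish (Theorem~6.2 in the arXiv version of~\cite{SWX23}).

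\end{document}
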